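# Self-Adaptive Tseng Type Methods for Inclusion and Fixed Point Problems: Limiting Paths and the Loss of Uniform Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suparatulatorn and Khemphet proved strong convergence of an algorithm that combines Tseng's splitting, a self-adaptive step size, a nonexpansive mapping and a viscosity term. We determine how its iterates can behave before they converge. Let $\lambda_1$ be the initial step, $\mu$ the parameter of the step size rule and $L$ the Lipschitz constant. Assume that the ratio of the Mann weights to the viscosity weights is a concave sequence. First, for $\mu<\lambda_1L\le1$, we characterize the continuous paths in a Hilbert space of dimension at least two that the iterates can follow at arbitrarily late times, once three dimensions are added. They are exactly the paths that satisfy one energy inequality and a bound on the starting point. Second, we consider linear monotone equations with a nonexpansive fixed point constraint, with the starting point as anchor. The worst-case residual of the $n$th iterate, taken over all dimensions, tends to zero if and only if $\lambda_1L\le\mu$. Thus an arbitrarily small amount of step size adaptation destroys every uniform last-iterate rate.

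**Keywords:** inclusion problem; fixed point problem; Tseng's splitting method; self-adaptive step size; last-iterate rate; fluctuations

## 1. Introduction

Let $H$ be a real Hilbert space. Let $A:H\to H$ be monotone and $L$-Lipschitz continuous, $B:H\to2^H$ maximal monotone, and $S:H\to H$ nonexpansive. The inclusion and fixed point problem asks for a point of
$$\Omega=(A+B)^{-1}(0)\cap Fix(S).$$

Many methods for such problems apply $S$ after a step of Korpelevich's method [1] or Tseng's method [2]; an early example is due to Nadezhkina and Takahashi [3]. To avoid using $L$, Gibali and Thong [4] and Yang and Liu [5] employed a nonincreasing step size computed from the iterates. Suparatulatorn and Khemphet [6] joined these ideas with Moudafi's viscosity method [7]. Their scheme, Algorithm 1 below, converges strongly. They compared it numerically with its predecessor, using a residual as the stopping test in one example, but gave no rate.

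Quantitative results are known for the separate ingredients. Halpern's iteration and the viscosity iteration have residuals of order $1/n$ for suitable weights [8,9]. The extragradient method has a last-iterate rate of order $n^{-1/2}$ [10,11], and Shen and Kılınç-Karzan [12] obtained last-iterate rates for parameter-free variants. For Tseng's method, Upadhyaya, Latafat and Giselsson [13] showed that a natural residual need not decrease at every step, which does not exclude a rate. Viscosity schemes also have rates of metastability [14] and of asymptotic regularity [15]. For variable mappings, the latter rates depend on convergence moduli for the parameters, which a self-adaptive rule does not supply. Finally, the ergodic averages of a linear nonexpansive mapping admit only a bounded number of large fluctuations [16]. These notions are compared in [17,18].

Since the self-adaptive steps decrease to a positive limit, one might expect Algorithm 1 to inherit such estimates. We prove two theorems to the contrary. Both assume that $\{\beta_n/\alpha_n\}$ is concave, as it is for the usual power-law weights and for the weights tested in [6].

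* **Theorem 1** describes all continuous paths that late parts of orbits can approximate when $\mu<\lambda_1L\le1$. The paths lie in a space of dimension at least two, and the algorithm runs in three more dimensions. The basic energy estimate is the only restriction on them.
* **Theorem 2** gives the exact threshold for a dimension-free last-iterate rate when $A$ is linear, $B=0$ and the viscosity mapping is the constant $x_1$. Such a rate exists if $\lambda_1L\le\mu$. If $\lambda_1L>\mu$, then for every large $n$ some problem of dimension $O(\log n)$ has residual at least a fixed multiple of $\|x_1-p\|$ at step $n$, where $p$ is its solution.

The mechanism is as follows. For a small skew operator, Tseng's step is nearly a rotation through an angle proportional to $\lambda_n$. If $\lambda_n$ decreases along the orbit, later points are rotated less than earlier ones, and this can increase their mutual distances. A nonexpansive $S$ can use the extra distance to steer the orbit. The gain is of first order in the angle, while the dissipation is of second order.

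We prescribe a finite orbit and obtain $S$ from an extension theorem, a device familiar from performance estimation [19]. To our knowledge, the mechanism and the two theorems are new.

Section 2 collects definitions and known lemmas. Section 3 contains the algorithm and the theorems. Section 4 gives applications, and Section 5 concludes.

## 2. Mathematical Preliminaries

Let $H_0$ be a real Hilbert space, let $f:H_0\to H_0$ be $\rho$-Lipschitz continuous with $\rho\in[0,1)$, and let $p\in H_0$. Put
$$\Phi(x)=\langle f(x)-x,x-p\rangle,\qquad R=\sup\{\|x-p\|:\Phi(x)\ge0\}.$$
For a unit vector $e$ and $r\ge0$, let $g(r,e)=\langle f(p+re)-p,e\rangle-r$. Then $\Phi(p+re)=rg(r,e)$, and
$$g(r',e)\le g(r,e)-(1-\rho)(r'-r)\qquad(r'\ge r).\tag{1}$$
Hence $R<\infty$, and $g(R,e)\le0$ for every $e$. If $f\equiv u$, then $\{\Phi\ge0\}$ is the ball with diameter $[p,u]$, and $R=\|u-p\|$.

**Definition 1.** A continuous path $\gamma:[0,T]\to H_0$ is *admissible* if $\|\gamma(0)-p\|\le R$ and the function
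$$t\mapsto\|\gamma(t)-p\|^2-2\int_0^t\Phi(\gamma(s))\,ds$$
is nonincreasing.

We use three known results.

**Lemma 1** (Kirszbraun–Valentine [20]). *A Lipschitz mapping from a subset of a Hilbert space $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 2** ([2]). *Let $A$ be monotone and $L$-Lipschitz continuous, $B$ maximal monotone, $0\in(A+B)p$ and $\lambda>0$. If $y=(I+\lambda B)^{-1}(x-\lambda Ax)$ and $z=y-\lambda(Ay-Ax)$, then*
$$\|z-p\|^2\le\|x-p\|^2-(1-\lambda^2L^2)\|x-y\|^2.$$

**Lemma 3** ([21]). *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, and let $c_n\ge0$ be summable. Every nonnegative sequence with $a_{n+1}\le(1-\alpha_n)a_n+c_n$ tends to zero.*

## 3. Convergence Analysis

**Condition 1.** $\Omega\ne\emptyset$.

**Condition 2.** $A$ is monotone with Lipschitz constant at most $L$, and $B$ is maximal monotone.

**Condition 3.** $S$ is nonexpansive, and $f$ has Lipschitz constant $\rho<1$.

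**Condition 4.** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_n+\beta_n\le1$, and $0<a\le\beta_n\le b<1$.

**Condition 5.** The sequence $\{\beta_n/\alpha_n\}$ is concave.

---

**Algorithm 1** ([6]). Choose $x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. For $n\ge1$, compute
$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n),$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_nSz_n,$$
$$\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\right\},$$
with $\lambda_{n+1}=\lambda_n$ if $Ax_n=Ay_n$.

---

Under Conditions 1–4, $\{x_n\}$ converges strongly to a point of $\Omega$ [6, Theorem 1]. Our Condition 4 is slightly weaker than the one in [6], but implies it for large $n$.

From now on, $\lambda_1$, $\mu$ and weights satisfying Conditions 4 and 5 are fixed. Put $\tau_n=\alpha_n/\beta_n$ and $\kappa=1/\tau_2-1/\tau_1$. A positive concave sequence is nondecreasing. Therefore
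$$0\le\tau_n-\tau_{n+1}\le\kappa\tau_n\tau_{n+1},\qquad\{\tau_n-\tau_{n+1}\}\text{ is nonincreasing}.\tag{2}$$

The first lemma is a form of the standard energy estimate used in [6].

**Lemma 4.** *Assume Conditions 1–3 and $\lambda_1L\le1$, and let $p\in\Omega$. Then $\|x_n-p\|\le\max\{\|x_1-p\|,\|f(p)-p\|/(1-\rho)\}$, and*
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle\\&+\frac{\alpha_n^2}{1-b}\|f(x_n)-x_n\|^2-a(1-\lambda_1^2L^2)\|x_n-y_n\|^2.\end{aligned}\tag{3}$$

**Proof.** Lemma 2 gives $\|Sz_n-p\|\le\|x_n-p\|$, so the first assertion follows by induction. For $w_n=(1-\beta_n)x_n+\beta_nSz_n$, it also gives
$$\|w_n-p\|^2\le\|x_n-p\|^2-a(1-\lambda_1^2L^2)\|x_n-y_n\|^2-\frac{1-\beta_n}{\beta_n}\|w_n-x_n\|^2.$$
Expand the squared norm of $x_{n+1}-p=w_n-p+\alpha_n(f(x_n)-x_n)$. Young's inequality, applied to $2\alpha_n\langle f(x_n)-x_n,w_n-x_n\rangle$, yields (3). □

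Both constructions use the following operators. Suppose that $\lambda_1L>\mu$, and let
$$H=H_1\oplus\mathbb R,\qquad A(\xi,\zeta)=(K\xi,L\zeta),\qquad B=0,\tag{4}$$
where $K$ is linear and skew-adjoint with $\|K\|\le L$. Condition 2 holds. If $Ax_n\ne0$, then
$$z_n=E_{\lambda_n}x_n,\qquad\lambda_{n+1}=\min\{\lambda_n,\ell(x_n)\},\tag{5}$$
where $E_\lambda=I-\lambda A+\lambda^2A^2$ and $\ell(x)=\mu\|Ax\|/\|A^2x\|$. For $K\xi\ne0$ and $\zeta\ne0$,
$$\ell(\xi,\zeta)^2=\mu^2\frac{1+Y}{L^2+\nu Y},\qquad Y=\frac{\|K\xi\|^2}{L^2\zeta^2},\qquad\nu=\frac{\|K^2\xi\|^2}{\|K\xi\|^2}.\tag{6}$$
Fix $Y_0>0$ with $\mu^2(1+Y_0)<\lambda_1^2L^2$. On the set where $Y\le Y_0$, the difference $\lambda_1-\ell$ has a positive lower bound independent of $K$.

**Lemma 5.** *In the setting (4), let $x=(\xi,\zeta)$, $x'=(\xi',\zeta')$ and $0<\lambda'\le\lambda\le\lambda_1$. Then*
$$\begin{aligned}\|E_\lambda x-E_{\lambda'}x'\|^2\ge{}&\|\xi-\xi'\|^2-2\lambda_1^2\|K(\xi-\xi')\|^2\\&+2(\lambda-\lambda')\big[\langle K\xi,\xi'\rangle-2\lambda_1\|K\xi\|\,\|K(\xi-\xi')\|\big].\end{aligned}$$
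*In particular, $\|E_\lambda x\|^2\ge\|\xi\|^2-2\lambda_1^2\|K\xi\|^2$.*

**Proof.** Discard the last coordinate and use $\|v+w\|^2\ge\|v\|^2+2\langle v,w\rangle$ with $v=\xi-\xi'$. By skew-adjointness,
$$\langle-\lambda K\xi+\lambda'K\xi',v\rangle=(\lambda-\lambda')\langle K\xi,\xi'\rangle,$$
$$\langle\lambda^2K^2\xi-\lambda'^2K^2\xi',v\rangle=-\lambda'^2\|Kv\|^2-(\lambda^2-\lambda'^2)\langle K\xi,Kv\rangle.$$
This proves the first inequality. For the second, take $x'=0$ and $\lambda'=\lambda$. □

**Lemma 6.** *In the setting (4), let $x_1,\dots,x_N$ and $s_1,\dots,s_{N-1}$ satisfy $Ax_n\ne0$ and*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_ns_n.\tag{7}$$
*Define $\lambda_n$ and $z_n$ by (5). Suppose that, for all distinct $n,j<N$,*
$$\|s_n\|<\|z_n\|,\qquad\|s_n-s_j\|<\|z_n-z_j\|.\tag{8}$$
*Then there is a strict contraction $S$ such that $\Omega=\{0\}$ and Algorithm 1 produces $x_1,\dots,x_N$.*

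**Proof.** The assignment $0\mapsto0$, $z_n\mapsto s_n$ is defined on a finite set, so (8) gives it a Lipschitz constant below one. Extend it by Lemma 1. □

The next lemma concerns a scalar sequence that will serve as a clock. Its second assertion accounts for the delay of one step in (5).

**Lemma 7.** *Let $P\in(0,\infty]$ and $\chi(\theta)=\min\{\theta,P\}$. Let $v:[0,\infty)\to(0,\infty)$ be nondecreasing. Define*
$$\theta_1=0,\qquad\delta_n=v(\theta_n)-\tau_n\chi(\theta_n),\qquad\theta_{n+1}=\theta_n+\beta_n\delta_n.$$
*Then $\delta_n>0$ for every $n$. If $v$ is $1$-Lipschitz on $[0,\theta_{n+1}]$, then $\delta_{n+1}\le3\delta_n$.*

**Proof.** Write $v_n=v(\theta_n)$ and $\chi_n=\chi(\theta_n)$. We have $\delta_1>0$ and
$$\delta_{n+1}=\delta_n+(v_{n+1}-v_n)-\tau_n(\chi_{n+1}-\chi_n)+(\tau_n-\tau_{n+1})\chi_{n+1}.$$
If $\delta_n>0$, it follows that
$$\delta_{n+1}\ge(1-\alpha_n)\delta_n+(\tau_n-\tau_{n+1})\chi_{n+1}>0.\tag{9}$$
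Under the Lipschitz assumption, the same identity gives $\delta_{n+1}\le2\delta_n+(\tau_n-\tau_{n+1})\chi_n$. The last term vanishes for $n=1$. For $n\ge2$ it is at most $\delta_n$, by (2) and (9). □

We can now describe the limiting paths. Let $H_0$, $f$ and $p$ be as in Section 2, and let $x_1\in H_0$. We run Algorithm 1 in $H=H_0\oplus\mathbb R^3$, extending $f$ by $f(q,w)=(f(q),0)$. The orbit is said to *$\varepsilon$-follow $\gamma$ from time $m$* if
$$\Big\|x_n-\gamma\Big(\sum_{i=m}^{n-1}\alpha_i\Big)\Big\|<\varepsilon\quad\text{whenever }n\ge m\text{ and }\sum_{i=m}^{n-1}\alpha_i\le T.$$

**Theorem 1.** *Assume Conditions 4 and 5, $\dim H_0\ge2$ and $\mu<\lambda_1L\le1$. For a continuous path $\gamma:[0,T]\to H_0$, the following are equivalent.*

*(i) $\gamma$ is admissible.*

*(ii) For every $\varepsilon>0$ and every sufficiently large $m$, there are an affine monotone $L$-Lipschitz operator $A$ and a strict contraction $S$ on $H$ with the following properties. With $B=0$, the set $\Omega$ is a single point within $\varepsilon$ of $p$, and the orbit $\varepsilon$-follows $\gamma$ from time $m$.*

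*(iii) For every $\varepsilon>0$ and infinitely many $m$, there are $A,B,S$ satisfying Conditions 1–3 such that $\operatorname{dist}(p,\Omega)<\varepsilon$ and the orbit $\varepsilon$-follows $\gamma$ from time $m$.*

**Proof.** Clearly (ii) implies (iii).

**Claim 1.** (iii) implies (i).

Let $p'\in\Omega$ with $\|p'-p\|<\varepsilon\le1$, and define $\Phi$ on $H$ using the extended $f$. By Lemma 4, the orbits are uniformly bounded and
$$\|x_{n+1}-p'\|^2\le\|x_n-p'\|^2+2\alpha_n\Phi(x_n)+C\alpha_n(\varepsilon+\alpha_n),\tag{10}$$
with $C$ independent of $A,B,S$. Sum (10) over the indices corresponding to a subinterval of $[0,T]$, and let $\varepsilon\to0$ and $m\to\infty$. This gives the monotonicity in Definition 1.

It remains to bound $\gamma(0)$. Let $x=(p+re,w)\in H$ with $s=\|x-p\|\ge R$. Since $g(R,e)\le0$ and $r\le s$,
$$\Phi(x)\le r(R+\rho|r-R|)-s^2\le-(1-\rho)s(s-R).$$
Fix $\delta>0$, and take $\varepsilon$ small and $n$ large. By (10), $\|x_n-p'\|^2$ increases by at most $\delta$ in each step. It decreases by at least $(1-\rho)\delta^2\alpha_n$ whenever $\|x_n-p\|\ge R+\delta$. Since $\sum\alpha_n=\infty$, we obtain $\|x_n-p'\|^2\le(R+\delta+\varepsilon)^2+\delta$ beyond an index independent of $A,B,S$. Hence $\|\gamma(0)-p\|\le R$, and Claim 1 holds.

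Now assume (i), and translate so that $p=0$. If $f(0)=0$, then $R=0$ and $\gamma\equiv0$, so (ii) holds with $A=S=0$. Otherwise, let $u\ne0$ be the fixed point of $f$. It suffices to prove (ii) with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

**Claim 2.** There are $T_0>0$ and a smooth path $\Gamma:[-T_0,T]\to H_0$ such that $\Gamma(-T_0)=u$, $\|\Gamma-\gamma\|<\varepsilon$ on $[0,T]$, and
$$\langle W,\Gamma\rangle<0\ \text{ on }[-T_0,T],\qquad\text{where }W=\Gamma'+\Gamma-f(\Gamma).\tag{11}$$

Let $e_0=f(0)/\|f(0)\|$. Choose $0<\delta<\min\{R,\varepsilon/5\}$ with $g(\delta,e_0)>0$. On $[0,T]$, put $r=\max\{\|\gamma\|,\delta\}-\delta/2$. Put $e=\gamma/\|\gamma\|$ where $\|\gamma\|>\delta$, and $e=e_0$ elsewhere.

On each component of $\{\|\gamma\|>\delta\}$, admissibility gives the Stieltjes inequality $d\|\gamma\|\le g(\|\gamma\|,e)\,dt$. Off these components, $r$ is constant and $g(\delta,e_0)>0$. By (1), there is $c>0$ with
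$$r(t)-r(s)\le\int_s^t\big(g(r,e)-c\big)\qquad(s\le t).\tag{12}$$

Since $r(0)<R$, some unit vector $e_*$ satisfies $g(r(0),e_*)>0$. On $[-T_0,0)$, take $e=e_*$ and let $r$ pass affinely from $\|u\|$ to $r(0)$. Choose $T_0$ large if $\|u\|\le r(0)$, and small otherwise. Then (12) holds on $[-T_0,T]$, possibly with a smaller $c$.

Let $Z=\{t\in[0,T]:\|\gamma(t)\|\ge2\delta\}$. Approximate $e$ by step functions with unit values, both in $L^1$ and uniformly on a neighborhood of $Z$ in $[0,T]$. As $\dim H_0\ge2$, consecutive values can be joined by quickly traversed shortest arcs of the unit sphere. This gives smooth unit vector functions $\tilde e$, with $\tilde e(-T_0)=u/\|u\|$, that approximate $e$ in $L^1$ and uniformly on $Z$.

Replace $e$ by $\tilde e$, and replace $r(t)$ by $r(t)-\int_{-T_0}^t|g(r,e)-g(r,\tilde e)|$. The change in $r$ is arbitrarily small, and (12) is preserved because of (1). We can now write
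$$r(t)=\|u\|+\int_{-T_0}^t\big(g(r,e)-c\big)-M(t),$$
where the integrand is continuous, and $M$ is continuous and nondecreasing with $M(-T_0)=0$. Replace the integrand and $M$ by Bernstein polynomials of high degree. The resulting smooth positive function $r$ satisfies $r'<g(r,e)$. The path $\Gamma=re$ proves Claim 2.

Let $\bar x_1=x_1$ and $\bar x_{n+1}=\alpha_nf(\bar x_n)+(1-\alpha_n)\bar x_n$. Then $\bar x_n\to u$. After moving the origin $p$ by an arbitrarily small amount, which preserves (11), we may assume that $\inf_n\|\bar x_n\|>0$.

For large $m$, define $t_n$ by $t_m=0$ and $t_{n+1}=t_n+\alpha_n$. Let $k$ and $N$ be the first and last indices with $t_n\in[-T_0,T]$. Put $\sigma=\tau_k$, so that $\sigma\to0$ as $m\to\infty$. Below, $c$ and $C$ are positive constants independent of $m$. By (2), $\tau_n/\tau_{n+1}\le\exp(\kappa\alpha_n/a)$, and therefore
$$c\sigma\le\tau_n\le\sigma,\qquad\tau_n-\tau_{n+1}\le C\sigma\alpha_n\qquad(k\le n\le N).\tag{13}$$

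Let $\eta\in(0,1)$. Put $F_n=0$ for $n<k$, and
$$F_n=\tau_n\psi_nW(t_n),\qquad\psi_n=\min\{1,(t_n-t_k)/\eta\}\qquad(k\le n\le N).$$
Starting from $q_1=x_1$, define
$$\hat q_n=(1-\eta\sigma)q_n+F_n,\qquad q_{n+1}=\alpha_nf(q_n)+(1-\alpha_n-\beta_n)q_n+\beta_n\hat q_n.$$

**Claim 3.** For a sufficiently small fixed $\eta$ and all large $m$, we have $\|q_n-\Gamma(t_n)\|<\varepsilon$ for $k\le n\le N$. Moreover, there is $c_0>0$, independent of $m$, such that for all $n,j\le N$,
$$\|\hat q_n\|^2\le\|q_n\|^2-c_0\sigma,\qquad\|\hat q_n-\hat q_j\|^2\le\|q_n-q_j\|^2+\frac{\|F_n-F_j\|^2}{\eta\sigma}.\tag{14}$$

The mapping that sends $q_n$ to $q_{n+1}$ has Lipschitz constant at most $1-(1-\rho)\alpha_n$. For $n<k$, the sequence $\bar x_n$ satisfies the same recursion with error $O(\eta\alpha_n)$. Hence $\|q_n-\bar x_n\|\le C\eta$ for $n\le k$.

For $k\le n<N$, the sequence $\Gamma(t_n)$ satisfies the recursion with error $\alpha_nO(\eta+\alpha_n+1-\psi_n)$, by (13). These errors sum to $O(\eta)+o(1)$, and $\bar x_k-\Gamma(t_k)\to0$. Thus $\|q_n-\Gamma(t_n)\|\le C\eta+o(1)$. The constants so far are independent of $\eta$.

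Fix $\eta$ small. For large $m$, the norms $\|q_n\|$ are bounded away from zero, and (11) gives $\langle F_n,q_n\rangle\le0$. Since $\|F_n\|\le C\sigma$, the first inequality in (14) follows. The second follows from convexity of $\|\cdot\|^2$.

Next, apply Lemma 7 with $P=\infty$ and $v(\theta)=\varsigma+2\sigma\theta$. The sequence $\theta_n$ is proportional to $\varsigma$, so we can choose $\varsigma>0$ such that $\theta_N=1$. Write $v_n=v(\theta_n)$.

**Claim 4.** For $n\le j\le N$, we have $v_n\le C\sigma$ and $\|F_n-F_j\|\le C\sigma(\theta_j-\theta_n)$.

For $k\le n<N$, we have $\delta_n\ge v_n/2$. By (13), also $v_{n+1}\le(1+2\sigma\beta_n)v_n\le(1+C\alpha_n)v_n$. Consequently $v_n\ge cv_N\ge c\sigma$, and
$$\theta_{n+1}-\theta_n\ge c\alpha_n\qquad(k\le n<N).$$
On this range, $\|F_{n+1}-F_n\|\le C\sigma\alpha_n$, by (13) and the Lipschitz continuity of $W$. Since $F_n=0$ for $n\le k$, the second assertion follows. Finally,
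$$1\ge\frac\varsigma2\sum_{n=k}^{N-1}\beta_n\ge\frac{\varsigma}{2\sigma}\sum_{n=k}^{N-1}\alpha_n.$$
Thus $\varsigma\le C\sigma$, which proves the first assertion.

Let $\omega=\sigma^{2/3}$ and $0<\varepsilon_1<\min\{1,\varepsilon\}$, and put
$$w(\theta)=\varepsilon_1\Big(1,\ \theta,\ \frac{\omega(1+2\theta)}{L\sqrt{Y_0}}\Big).$$
Translate $\mathbb R^3$ so that its old origin has coordinates $w(0)$. The new origin of $H$ is within $O(\varepsilon)$ of $p$. In the new coordinates, take $A$ as in (4), with $H_1=H_0\oplus\mathbb R^2$ and $K(q,w_1,w_2)=(0,-\omega w_2,\omega w_1)$. Set
$$x_n=(q_n,w(\theta_n)),\qquad s_n=(\hat q_n,w(\theta_n+v_n)).$$
These points satisfy (7), because $w$ is affine and $\theta_{n+1}=(1-\alpha_n)\theta_n+\beta_nv_n$.

**Claim 5.** The inequalities (8) hold if $\varepsilon_1$ is small and $m$ is large.

In (6) we have $\nu=\omega^2$ and $Y=Y_0(1+\theta^2)/(1+2\theta)^2$. On $[0,1]$, $Y\le Y_0$ and $dY/d\theta\le-c$. Hence $d\ell/d\theta\le-c$ for small $\omega$. It follows that $\lambda_{n+1}=\ell(x_n)$ and $\lambda_1-\lambda_2\ge c$. Lemma 7 then gives
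$$\lambda_n-\lambda_j\ge c\Delta,\qquad\Delta=\theta_j-\theta_n>0\quad(n<j<N).$$
The inner product in Lemma 5 equals $\varepsilon_1^2\omega\Delta$. That lemma, (14) and Claim 4 yield
$$\|z_n-z_j\|^2\ge\|q_n-q_j\|^2+\varepsilon_1^2\Delta^2+c\varepsilon_1^2\omega\Delta^2,$$
$$\|s_n-s_j\|^2\le\|q_n-q_j\|^2+\varepsilon_1^2\Delta^2+C\sigma\Delta^2,$$
$$\|s_n\|^2-\|z_n\|^2\le-c_0\sigma+C\varepsilon_1^2\sigma+C\omega^2.$$
The constants do not depend on $\varepsilon_1$. Fix $\varepsilon_1$ with $C\varepsilon_1^2<c_0/2$. Since $\omega^2=o(\sigma)$ and $\sigma=o(\omega)$, Claim 5 follows.

Lemma 6 now supplies $S$, and Claims 2 and 3 give (ii). □

In this construction the residuals are small. To make them large, we pass the orbit through a chain of planes whose frequencies increase geometrically.

Define the worst-case residual
$$\mathcal R_n(L)=\sup\|x_n-y_n\|.$$
The supremum is over all real Hilbert spaces, all linear monotone $A$ with $\|A\|\le L$, all nonexpansive $S$ with $S0=0$, and all $\|x_1\|\le1$, with $B=0$ and $f\equiv x_1$. In this class, $x_n-y_n=\lambda_nAx_n$.

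**Theorem 2.** *Assume Conditions 4 and 5.*

*(a) If $\lambda_1L\le\mu$, then $\mathcal R_n(L)\to0$.*

*(b) If $\lambda_1L>\mu$, there is $c_*>0$ such that $\mathcal R_N(L)\ge c_*$ for all sufficiently large $N$. This bound is realized in dimension $O(\log N)$, with a strict contraction $S$.*

**Proof.** (a) The step size remains $\lambda_1$. By Lemma 2, the linear mapping $E=I-\lambda_1A+\lambda_1^2A^2$ is nonexpansive. Let $G=SE$ and
$$d_n=(x_{n+1}-x_n)/\beta_n=\tau_n(x_1-x_n)+Gx_n-x_n.$$
Then
$$d_{n+1}=(1-\alpha_n-\beta_n)d_n+Gx_{n+1}-Gx_n-(\tau_n-\tau_{n+1})(x_1-x_{n+1}).$$
Since $\|x_n\|\le1$, we get $\|d_1\|\le2$ and $\|d_{n+1}\|\le(1-\alpha_n)\|d_n\|+2(\tau_n-\tau_{n+1})$. Apply Lemma 3 to the corresponding recursion with equality. It shows that $d_n\to0$ uniformly over the class. Finally, Lemma 2 gives
$$(1-\mu^2)\|x_n-y_n\|^2\le\|x_n\|^2-\|Gx_n\|^2\le2\|x_n-Gx_n\|\le2\|d_n\|+4\tau_n.\tag{15}$$

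(b) We will choose a large absolute constant $P\ge3$, and then a small constant $h_*\le1/2$. The constants $c,C>0$ may depend on $P$, $L$ and the parameters of the algorithm. They do not depend on $h_*$, $N$, or the number $h_0\in(0,h_*]$ introduced next.

Put $h(t)=h_0e^t$. Apply Lemma 7 with this $P$ and $v(\theta)=h(\theta-P)^8$. Write $t_n=\theta_n-P$ and $h_n=h(t_n)$.

For fixed $N$, the number $h_N$ depends continuously on $h_0$ and tends to zero with $h_0$. For $h_0=h_*$, we have $t_n\to\infty$, because $\delta_n\ge v(0)-P\tau_n$. Hence, for every large $N$, we can choose $h_0\le h_*$ so that
$$h_N=h_*.$$
Then $t_N\ge0$. All functions below are considered on $[-P,t_N]$. The Lipschitz assumption of Lemma 7 holds on the corresponding range, and $t_{n+1}-t_n\le h_n^8<1$.

Choose a smooth function $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\varphi(t-l)^2=1$. Being smooth and nonnegative, it satisfies $|\varphi'|\le C\sqrt\varphi$. Let $J=\lceil t_N\rceil$. Regard $H_1=\mathbb C^{J+1}$ as a real Hilbert space, with complex basis $\mathbf e_0,\dots,\mathbf e_J$. Define the complex linear operator $K$ by
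$$K\mathbf e_l=\mathrm i\,h(l)^5\mathbf e_l.$$
It is skew-adjoint, and $\|K\|\le L$ for small $h_*$. Take $A$ as in (4), and put
$$\xi(t)=\begin{cases}\big(2+e^{-t}-h(t)\big)e^{\mathrm it}\displaystyle\sum_{l=0}^J\varphi(t-l)\mathbf e_l,&t\ge0,\\[2mm]\xi(0)+t\dot\xi(0+),&t<0.\end{cases}$$
The derivative $\dot\xi$ is Lipschitz continuous. Set $\varphi_l(t)=\varphi(\max\{t,0\}-l)$, and define the overlap
$$\Pi(t,t')=\sum_l\varphi_l(t)\varphi_l(t').$$
There is an absolute constant $d\in(0,1]$ such that $\Pi(t,t')\ge1/2$ whenever $|t-t'|\le d$.

**Claim 1.** We have $ch^5\le\|K\xi\|\le Ch^5$ and $\|K\dot\xi\|\le Ch^5$. Moreover, for $t\le t'$,
$$\langle\dot\xi(t),\xi(t)\rangle\le-\min\{1,e^{-t}\}-h(t),\tag{16}$$
$$|\langle\dot\xi(t),\xi(t')\rangle|+|\langle\dot\xi(t'),\xi(t)\rangle|\le C\sqrt{\Pi(t,t')},\tag{17}$$
$$\langle K\xi(t),\xi(t')\rangle\ge c\,h(t')^5\,\Pi(t,t')\min\{1,t'-t\}.\tag{18}$$

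The norm bounds follow from the support of $\varphi$. For $t\ge0$, (16) follows from $\|\xi(t)\|=2+e^{-t}-h(t)$. For $t<0$, its left side is at most its value at zero, which is $-(3-h_0)(1+h_0)$. Inequality (17) follows from $|\dot\varphi_l|\le C\sqrt{\varphi_l}$, since at most two of the $\varphi_l$ are nonzero at any point.

For (18), write $\xi=re^{\mathrm i\vartheta}\sum_l\varphi_l\mathbf e_l$ with $r\ge1$. Then $\dot\vartheta\ge c$. Also $\vartheta=t$ for $t\ge0$, and $-\pi/2<\vartheta<0$ for $t<0$. If $\Pi(t,t')>0$, it follows that $0\le\vartheta(t')-\vartheta(t)\le1+\pi/2<\pi$. Now (18) is a consequence of
$$\langle K\xi(t),\xi(t')\rangle=r(t)r(t')\sin\big(\vartheta(t')-\vartheta(t)\big)\sum_lh(l)^5\varphi_l(t)\varphi_l(t').$$

For $t\ge0$, define $\zeta(t)>0$ by requiring that the ratio in (6) be
$$Y(t)=\frac{Y_0(1-h(t))}{(1+2P)^2}.$$
For $t<0$, put $\zeta(t)=\zeta(0)$. Then $\zeta$ is continuous and piecewise smooth, with $|\zeta|+|\dot\zeta|\le Ch^5$. Set
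$$\xi_n=\xi(t_n),\qquad x_n=(\xi_n,\zeta(t_n)),\qquad s_n=x_n+\frac{x_{n+1}-x_n}{\beta_n}+\tau_n(x_n-x_1).$$
These points satisfy (7) with $f\equiv x_1$. Define $\lambda_n$ and $z_n$ by (5).

**Claim 2.** For $n<j<N$, we have $\lambda_n-\lambda_j\ge ch_j\min\{1,t_j-t_n\}$.

For $t<0$, we have $Y(t)=Y(0)\|\xi(t)\|^2/\|\xi(0)\|^2$ and $\|\xi(t)\|\le(1+2P)\|\xi(0)\|$. Together with (16), this shows that $Y\le Y_0$ and $\dot Y\le-ch$ throughout the interval. Also $\nu+|\dot\nu|\le Ch^{10}$. By (6), $\dot\ell\le-ch$ when $h_*$ is small.

Thus $\lambda_{n+1}=\ell(x_n)$ and $\lambda_1-\lambda_2\ge c$. By Lemma 7,
$$\lambda_n-\lambda_{n+1}\ge c\int_{t_n}^{t_{n+1}}h.$$
Summation proves Claim 2.

Call $n$ *early* if $t_n<-1$, and *late* otherwise. At the first index with $\theta_n\ge1$, we have $\theta_n\le2$. Positivity of $\delta_n$ gives $\tau_n\le e^{16-8P}h_0^8$ at that index, and hence at every later one. Consequently,
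$$\tau_n\le e^{24-8P}h_n^8\min\{1,e^{-t_n}\}\qquad(n\text{ late}).\tag{19}$$
Put
$$Q(t)=\xi(t)-\xi(-P)-\chi(t+P)\dot\xi(t).$$
This function is Lipschitz continuous and vanishes for $t\le0$. Both $\|\xi\|$ and $\|Q\|$ are at most $C_0P$, with an absolute constant $C_0\ge1$. Fix $P$ so large that
$$2(C_0P)^2e^{24-8P}\le1.\tag{20}$$
In particular, $\delta_n\ge h_n^8/2$ for late $n$.

Write $s_n=(\xi_n+U_n,\hat\zeta_n)$. Taylor's formula and the definition of $\delta_n$ give
$$U_n=h_n^8\dot\xi(t_n)+\tau_nQ(t_n)+O(h_n^{16}),\qquad\hat\zeta_n=\zeta(t_n)+O(h_n^{13}).\tag{21}$$
Both remainders are exactly zero for early $n$, because $\xi$ is affine and $\zeta$ is constant on $[-P,0]$. In particular, $\|U_n\|\le Ch_n^8$. From (16), (17) and (19)–(21), we obtain, for all $n,j<N$,
$$\begin{aligned}\langle U_n,\xi_n\rangle&\le-h_n^9+Ch_n^{16},\\\langle U_n,\xi_n-\xi_j\rangle&\le-h_n^9+Ch_n^8\sqrt{\Pi(t_n,t_j)}+Ch_n^{16}.\end{aligned}\tag{22}$$

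**Claim 3.** The inequalities (8) hold if $h_*$ is small.

Lemma 5 and (22) give
$$\|s_n\|^2-\|z_n\|^2\le-2h_n^9+Ch_n^{10}<0.$$
Now let $n<j<N$, and abbreviate $\Delta=t_j-t_n$, $h=h_j$ and $\Pi=\Pi(t_n,t_j)$.

**Case a.** $\Delta\ge d$.

By Lemma 5, (18) and Claim 2,
$$\|z_n-z_j\|^2\ge\|\xi_n-\xi_j\|^2+ch^6\Pi-Ch^{10}.$$
Applying (22) in both orders gives
$$\|s_n-s_j\|^2\le\|\xi_n-\xi_j\|^2-2h^9+Ch^8\sqrt\Pi+Ch^{10}.$$
Young's inequality gives $Ch^8\sqrt\Pi\le ch^6\Pi+C'h^{10}$. Hence the second bound is smaller than the first when $h_*$ is small.

**Case b.** $\Delta<d$.

Here $\Pi\ge1/2$ and $\|K(\xi_n-\xi_j)\|\le Ch^5\Delta$. Lemma 5, (18) and Claim 2 give
$$\|z_n-z_j\|^2\ge\|\xi_n-\xi_j\|^2+ch^6\Delta^2.\tag{23}$$
We show that
$$\|U_n-U_j\|\le Ch^8\Delta,\qquad|\hat\zeta_n-\hat\zeta_j|\le Ch^5\Delta.\tag{24}$$
The leading terms $h_n^8\dot\xi(t_n)$ and $\zeta(t_n)$ in (21) satisfy these bounds. If $j$ is early, there are no other terms.

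If $j$ is late, then $\Delta\ge a\delta_{j-1}\ge a\delta_j/3\ge ch^8$, so the remainders also satisfy the bounds. It remains to estimate
$$\tau_j\big(Q(t_n)-Q(t_j)\big)+(\tau_n-\tau_j)Q(t_n).$$
The first term is $O(h^8\Delta)$ by (19). The second vanishes if $n$ is early. If $n$ is late, every intervening step has length at least $ch^8$. Then (2) and (19) give
$$\tau_n-\tau_j\le Ch^{16}(j-n)\le Ch^8\Delta.$$
This proves (24). Therefore
$$\|s_n-s_j\|^2\le\|\xi_n-\xi_j\|^2+Ch^8\Delta^2,$$
which is smaller than the right side of (23) for small $h_*$. Claim 3 is proved.

Fix such an $h_*$. Lemma 6 supplies a strict contraction $S$ for which Algorithm 1 produces $x_1,\dots,x_N$. Since $\lambda_N\ge\mu/L$,
$$\|x_N-y_N\|\ge\frac\mu L\|K\xi_N\|\ge ch_*^5,\qquad\|x_1\|\le C.$$
Rescaling the orbit and $S$ so that $\|x_1\|=1$ gives $c_*>0$, independent of $N$.

Finally, $h_0^8\ge\tau_N\ge(1/\tau_1+\kappa N)^{-1}$. Thus $t_N=\log(h_*/h_0)=O(\log N)$, and the dimension $2J+3$ is $O(\log N)$. □

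**Remark 1.** Theorem 2 concerns the last iterate. If $\lambda_1L<1$, summing (3) gives
$$\min_{n\le N}\|x_n-y_n\|^2\le\frac CN\Big(1+\sum_{n\le N}\alpha_n\Big)$$
uniformly over the same class. A residual stopping test is therefore met within a uniformly bounded time.

## 4. Applications

**Example 1** (The parameters tested in [6]). Take
$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac n{2(n+1)},\qquad\mu=0.85,\qquad\lambda_1=7.55.$$
Then $\beta_n/\alpha_n=n/2$, so Conditions 4 and 5 hold. The threshold in Theorem 2 is $L=\mu/\lambda_1\approx0.113$.

At or below this threshold, and within the class defining $\mathcal R_n$, Algorithm 1 is Halpern's iteration for $(I+G)/2$. Lieder's estimate [9] gives $\|x_n-\frac12(I+G)x_n\|\le2/n$. By (15),
$$\mathcal R_n(L)^2\le\frac8{(1-\mu^2)n}.$$
Above the threshold, $\liminf_n\mathcal R_n(L)>0$. The steps always lie in $[\mu/L,\lambda_1]$, and this interval can be arbitrarily short. When $\lambda_1L<1$, the argument of Theorem 2(a) gives a uniform rate for each constant step in that interval. The loss of the rate is thus caused by the adaptation.

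**Example 2** (Fluctuations). Suppose that $\mu<\lambda_1L\le1$. Let $H_0=\mathbb R^2$, $f\equiv x_1$ and $\|x_1-p\|=1$.

Every smooth curve in the open disk with diameter $[p,x_1]$ is admissible when traversed slowly enough. By Theorem 1, orbits in $\mathbb R^5$ can follow it as closely as desired.

Since $g(r,e)\ge-2$ for $r\le1$, the spiral
$$\gamma(t)=p+(1-2t)(\cos kt,\sin kt),\qquad0\le t\le T<\tfrac12,$$
is admissible for every $k$. Take $T$ small and then $k$ large. For each $\delta<2$, we obtain orbits with arbitrarily many indices $n_1<n_2<\cdots$ satisfying $\|x_{n_{i+1}}-x_{n_i}\|\ge\delta$. The value $2$ cannot be increased, by Lemma 4. Hence Algorithm 1 admits no uniform fluctuation bound or variation inequality of the kind proved for linear ergodic averages in [16,17], even in a fixed dimension.

**Example 3** (Related schemes). The constructions use $B=0$. In this case, Tseng's step agrees with the unconstrained extragradient step [1] and subgradient extragradient step [22]. The implication (i)⇒(ii) of Theorem 1, and Theorem 2(b), therefore hold when either step replaces $z_n$ and the step size rule is retained.

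The proof that $\liminf_n\mathcal R_n(L)>0$ also applies with $\alpha_n=\tau_n=0$. So the Mann type scheme $x_{n+1}=(1-\beta_n)x_n+\beta_nSz_n$, with $a\le\beta_n\le b$, has no uniform last-iterate rate either when $\lambda_1L>\mu$.

## 5. Conclusions

Under the concavity condition on the weights, we have determined the continuous limiting paths of the self-adaptive Tseng type algorithm for $\mu<\lambda_1L\le1$, allowing three auxiliary dimensions. We have also shown that $\lambda_1L=\mu$ is the exact threshold for a dimension-free last-iterate rate when the inclusion is a linear equation and the starting point is the anchor.

These are worst-case results. Each orbit converges strongly, the operators depend on the prescribed time, and $S$ need not be linear. We have not decided whether Theorem 2(b) holds with a linear $S$, or whether the residual of a single problem can decay arbitrarily slowly.
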